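# Limits of Minimum Distance Fingerprinting under the Averaging Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition of $t$ pirates averages its fingerprints, and the distributor accuses a user whose fingerprint is nearest to the forged copy in Euclidean distance. This work asks how large the rate can be when the codebook is designed freely for this decoder. We fix $t$ and a finite real alphabet, and require the misidentification probability, averaged over coalitions, to vanish with the code length. First, we show that binary linear codes achieve every rate below $1/(2t\ln 2)$. Our main result is a converse for arbitrary codebooks: no rate above $\log_2\frac{t}{t-1}$ is achievable, however large the alphabet and however ties are broken. The two bounds differ by a factor that tends to $2$. For two pirates, we show that the supremum of the capacity over finite alphabets is exactly one bit per symbol. Finally, for binary codes and every $t\ge3$, joint decoding achieves strictly higher rates than minimum distance decoding with any codebook. The ratio grows at least logarithmically in $t$.

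## I. Introduction

A distributor who licenses the same content to many users can hide a different *fingerprint* in each copy, so that a leaked copy points to its owner. Several users, called *pirates*, can respond by averaging their copies [2]. The distributor must then recover one of their identities from the average of their fingerprints. Examining every coalition of $t$ out of $M$ users takes about $M^t$ steps. The *minimum distance* (MD) decoder makes only $M$ comparisons and does not need to know $t$. This paper studies the rate that must be given up for this simplicity.

Lin, Shahmohammadi and El Gamal [1] showed that random binary codes, linear or not, reach rate $1/2$ against two pirates with MD decoding. They also proved a converse for these two ensembles. For general $t$, they obtained the rate $2^{-(t-1)}$ by erasing the positions where the pirates disagree. Their converse leaves open whether a carefully designed codebook could do much better. In particular, can code design make the nearest fingerprint as useful as a search over all coalitions? We answer this question for the Euclidean distance, which gives the decoder of [1] for binary codes when $t=2$.

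The existing tools do not settle it. The known rates of decoders that score one user at a time are computed for random ensembles [4], [5], as is Lapidoth's converse for nearest neighbor decoding [6]. Such a converse says little about other codebooks, since structured codes can outperform independent codewords under a mismatched metric [7]. The upper bound of [8] applies to all codebooks but requires a memoryless channel, whereas here the interference is drawn from the codebook itself. Combinatorial bounds such as those of [3] require every coalition to be traced. Finally, a bound that holds for all decoders cannot fall below the rate of joint decoding, which is about $(\log_2 t)/(2t)$ for binary codes [9].

We first apply the standard random coding analysis of a mismatched decoder [6], [7] to binary linear codes, and obtain rates of order $1/t$. We then prove that no code over a fixed finite alphabet exceeds the rate $\log_2\frac{t}{t-1}$. To our knowledge, this is the first converse for MD decoding under averaging that covers all codebooks and falls below the joint decoding rate. It does not depend on the alphabet, even though the attack adds no noise.

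The proof builds on an idea of Danzer and Grünbaum [10]. They showed that a set in $\mathbb R^n$ with no obtuse angle has at most $2^n$ points, by packing copies of its convex hull into a dilate of that hull. Naszódi, Szilágyi and Weiner [11] adapted this argument to a higher rank form of antipodality. Both results assume a condition on *every* tuple of points. Our hypothesis concerns only most coalitions, and only one member of each. We therefore replace the convex hull by a sequence of convex sets, each containing most sums of $t-1$ codewords.

For $t=2$ the converse is tight. Using the acute sets of Gerencsér and Harangi [12] as inner codes, we approach one bit per symbol as the alphabet grows. This is twice the rate found in [1].

Section II sets up the problem. Section III gives the achievable rate and the converse, and Section IV treats two pirates. Section V compares MD decoding with joint and list decoding, and Section VI concludes.

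## II. Notations and Problem Statement

Vectors are written in bold face, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. We write $d_H$ for the Hamming distance and $H(\cdot)$ for the binary entropy function. Rates and entropies are in bits, and $\log$ has base $2$.

Fix an integer $t\ge2$ and a finite alphabet $\mathcal A\subset\mathbb R$ with $q\ge2$ letters. A code is a set $\mathcal C\subset\mathcal A^n$ of $M$ distinct fingerprints, one for each user. Its rate is $(\log M)/n$. A coalition $U=\{\mathbf x_1,\dots,\mathbf x_t\}\subset\mathcal C$ produces

$$\mathbf y=\frac1t\sum_{j=1}^t\mathbf x_j .$$

An *MD decoder* is any function $g$ that maps $\mathbf y$ to a codeword minimizing $\|\mathbf y-\mathbf x\|$ over $\mathcal C$. As in [1], the misidentification probability $P_m$ is the fraction of the $\binom Mt$ coalitions for which $g(\mathbf y)\notin U$. A secret key does not help in this model, because some value of the key performs at least as well as the average.

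We call a coalition *exposed* if at least one of its members is a nearest codeword to $\mathbf y$. Let $\beta(\mathcal C)$ be the fraction of coalitions that are not exposed. Every MD decoder satisfies

$$P_m\ge\beta(\mathcal C).\tag{1}$$

For $\mathcal A=\{-1,+1\}$, an MD decoder maximizes the correlation $\langle\mathbf y,\mathbf x\rangle$, or equivalently minimizes the $\ell_1$ distance. For $t=2$ it returns a codeword that agrees with $\mathbf y$ in all nonzero positions, which is the rule of [1]. For $t\ge3$ it differs from the erasure and joint typicality decoders of [1], and our converse makes no claim about those two rules.

## III. The Averaging Attack

We optimize over codebooks instead of fixing an ensemble.

**Definition 1.** A rate $R$ is *MD-achievable* if there are codes $\mathcal C_n\subset\mathcal A^n$ and MD decoders with $\liminf_n\frac1n\log|\mathcal C_n|\ge R$ and $P_m\to0$. The supremum of the MD-achievable rates is denoted by $C_{\mathcal A}(t)$.

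Our first result shows that linear codes already give rates of order $1/t$. Let $S$ be the sum of $t$ independent uniform signs, and put

$$R_t=\frac1{\ln2}\,\sup_{\lambda>0}\big\{\lambda-\mathbb E\ln\cosh(\lambda S)\big\}.$$

**Theorem 1.** *Every rate below $R_t$ is MD-achievable by binary linear codes, with any rule for breaking ties. Consequently,*

$$C_{\mathcal A}(t)\ge R_t\ge\frac1{2t\ln2}.$$

*Proof.* The last inequality follows from $\ln\cosh z\le z^2/2$ with $\lambda=1/t$. MD decoding is unaffected by an invertible affine map of the alphabet, so we may take two letters of $\mathcal A$ to be $\pm1$. Fix $0<R<R_t$, and choose $\lambda>0$ and $0<\epsilon<1/2$ such that

$$R\ln2<\lambda(1-\epsilon)-\mathbb E\ln\cosh(\lambda S)-\epsilon.\tag{2}$$

**Encoder:** Let $k=\lfloor nR\rfloor$, and let $G$ be a uniformly random binary $k\times n$ matrix. User $\mathbf u\in\{0,1\}^k$ receives $\mathbf x(\mathbf u)=(-1)^{\mathbf uG}$, computed coordinatewise. Since $\ln\cosh z\ge|z|-\ln2$ and $\mathbb E|S|\ge1$, we have $R<R_t\le1$. Hence $G$ has rank $k$ with probability tending to one.

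**Decoder:** The decoder maximizes $\langle\mathbf S,\mathbf x\rangle$, where $\mathbf S=t\mathbf y$.

*Achievability:* A uniformly random coalition has linearly independent indices $\mathbf u_1,\dots,\mathbf u_t$ with probability tending to one. Fix such a coalition. Its fingerprints $\mathbf X_1,\dots,\mathbf X_t$ are independent and uniform.

Each of the other $2^t-t$ indices in their span has a fingerprint equal to a coordinatewise product $\prod_{j\in J}\mathbf X_j$ with $|J|\ne1$. This product has expected correlation zero with $\mathbf S$. By the law of large numbers, the following hold with probability tending to one:

1. Every pirate has correlation greater than $(1-\epsilon)n$ with $\mathbf S$.
2. Every other user in the span has correlation less than $\epsilon n$.
3. $\sum_i\ln\cosh(\lambda S_i)\le n\big(\mathbb E\ln\cosh(\lambda S)+\epsilon\big)$.

If $\mathbf u$ lies outside the span, then $\mathbf x(\mathbf u)$ is uniform and independent of the pirates' fingerprints. The Chernoff bound gives

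$$P\big(\langle\mathbf S,\mathbf x(\mathbf u)\rangle\ge(1-\epsilon)n\,\big|\,\mathbf X_1,\dots,\mathbf X_t\big)\le e^{-\lambda(1-\epsilon)n}\prod_i\cosh(\lambda S_i).$$

By (2) and the union bound, every pirate is strictly closer to $\mathbf y$ than every innocent user, with probability tending to one. The same therefore holds for some sequence of full rank matrices $G$. ∎

Intuitively, the decoder sees one pirate in noise of variance $t-1$, and a channel with this signal-to-noise ratio carries about $1/(2t)$ nats. A designed codebook need not produce interference that resembles independent noise. The next theorem limits what can be gained from this freedom.

**Theorem 2.** *Fix $t\ge2$ and a finite alphabet $\mathcal A$. Every sequence of codes $\mathcal C_n\subset\mathcal A^n$ with $n\to\infty$ and $\beta(\mathcal C_n)\to0$ satisfies*

$$\limsup_n\frac1n\log|\mathcal C_n|\le\log\frac t{t-1}.$$

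*In particular, $C_{\mathcal A}(t)\le\log\frac t{t-1}$.*

The proof uses two lemmas. The first is a packing bound for convex sets.

**Lemma 1.** *Let $\mathcal B\subset[-1,1]^n$ be finite and nonempty, and let $\mathbf X_1,\dots,\mathbf X_t$ be independent and uniform on $\mathcal B$. For $0<\epsilon\le1/t$ and $0<r\le1$, put*

$$\mathbf Z=(1+\epsilon)\mathbf X_1+\mathbf X_2+\dots+\mathbf X_t,\qquad Q=[-r,r]^n,\qquad\rho=\frac{t+\epsilon}{t-1}.$$

*Let $D_{\mathbf x}$, $\mathbf x\in\mathcal B$, be convex sets such that no point lies in more than $N$ of them, and suppose that*

$$P(\mathbf Z+Q\not\subset D_{\mathbf X_1})\le\delta .$$

*Then, for every integer $k\ge1$ with $(4t)^k\delta<1$,*

$$|\mathcal B|\le2N\rho^n\,(t/r)^{n/k}.\tag{3}$$

*Proof.* Let $\mathbf V_j=\sum_{i\ne j}\mathbf X_i$. These $t$ vectors have the same distribution, and $\mathbf V_1$ is independent of $\mathbf X_1$. Call a bounded convex set $K$ an *$\alpha$-cover* if

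$$P(\mathbf V_1+Q\not\subset K)\le\alpha .$$

We show that from any $\alpha$-cover $K$ one can obtain a $2(t\alpha+\delta)$-cover $K'$ with

$$\operatorname{vol}(K')\le\frac{2N\rho^n}{|\mathcal B|}\operatorname{vol}(K).\tag{4}$$

Put $c_1=\rho-1-\epsilon$ and $c_j=\rho-1$ for $j\ge2$. These numbers are nonnegative because $\epsilon\le1/t$, and their sum is $\rho$. The coefficient of $\mathbf X_i$ in $\sum_jc_j\mathbf V_j$ is $\rho-c_i$, so this sum equals $\mathbf Z$. Thus, for every $\mathbf w\in Q$,

$$\frac{\mathbf Z+\mathbf w}{\rho}=\sum_{j=1}^t\frac{c_j}{\rho}\Big(\mathbf V_j+\frac{\mathbf w}{\rho}\Big).$$

The right side is a convex combination, and $\mathbf w/\rho\in Q$. Therefore $\mathbf Z+Q\subset\rho K$ whenever $\mathbf V_j+Q\subset K$ for all $j$. This happens with probability at least $1-t\alpha$.

For $\mathbf x\in\mathcal B$, define the bounded convex set

$$K_{\mathbf x}=(D_{\mathbf x}\cap\rho K)-(1+\epsilon)\mathbf x .$$

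The preceding bound and the hypothesis give

$$P(\mathbf V_1+Q\not\subset K_{\mathbf X_1})\le t\alpha+\delta .$$

By independence and Markov's inequality, $K_{\mathbf x}$ is a $2(t\alpha+\delta)$-cover for at least half of the points $\mathbf x\in\mathcal B$. On the other hand,

$$\sum_{\mathbf x\in\mathcal B}\operatorname{vol}(K_{\mathbf x})=\sum_{\mathbf x\in\mathcal B}\operatorname{vol}(D_{\mathbf x}\cap\rho K)\le N\rho^n\operatorname{vol}(K).$$

The smallest of these covers therefore satisfies (4).

Start from the $0$-cover $[-t,t]^n$ and apply this step $k$ times. By induction, the set obtained after $i$ steps is a $(4t)^i\delta$-cover. Since $(4t)^k\delta<1$, the last set contains a translate of $Q$. Hence

$$(2r)^n\le\Big(\frac{2N\rho^n}{|\mathcal B|}\Big)^k(2t)^n,$$

which is (3). ∎

An exposed coalition guarantees only that *some* pirate is nearest. The second lemma passes to a subcode in which all the pirates are at almost the same distance from the forged copy. It is proved in the Appendix.

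**Lemma 2.** *Let $1/\eta$ be a positive integer. Every finite nonempty set $\mathcal C\subset[-1,1]^n$ has a subset $\mathcal B$ with the following properties.*

*(a) $|\mathcal B|\ge\eta e^{-1/\eta}|\mathcal C|$.*

*(b) The squared norms of any two points of $\mathcal B$ differ by at most $\eta n$.*

*(c) If $\mathbf X,\mathbf X'$ are independent and uniform on $\mathcal B$, with mean $\mathbf m$, then*

$$\mathbb E\big|\langle\mathbf X,\mathbf X'\rangle-\|\mathbf m\|^2\big|\le2n\sqrt\eta .$$

*Proof of Theorem 2.* Rescale so that $\mathcal A\subset[-1,1]$, and let $d$ be the smallest distance between two letters. There is nothing to prove if the upper limit of the rates is zero. Otherwise, pass to a subsequence attaining it, along which $M=|\mathcal C_n|\to\infty$.

Fix $0<\epsilon\le1/t$, $0<\gamma<1/2$ and an integer $k\ge1$. Put $r=\epsilon\gamma d^2/16$, which is at most $1$. Choose $\eta$, the reciprocal of an integer, so small that

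$$\eta\le\frac{\gamma d^2}2,\qquad\frac{t^2\sqrt\eta}{r}\le\frac12(4t)^{-k}.\tag{5}$$

None of these parameters depends on $n$. Let $\mathcal B\subset\mathcal C_n$ be given by Lemma 2. Take $\mathbf X_1,\dots,\mathbf X_t$, $\mathbf Z$ and $Q$ as in Lemma 1, and write $\mathbf S=\sum_j\mathbf X_j$.

*The convex sets:* For $\mathbf x\in\mathcal B$, let

$$D_{\mathbf x}=\big\{\mathbf z:\ \langle\mathbf z,\mathbf x-\mathbf x'\rangle>0\ \text{ for all }\mathbf x'\in\mathcal B\text{ with }d_H(\mathbf x,\mathbf x')>\gamma n\big\}.$$

These sets are convex, and $D_{\mathbf x}\cap D_{\mathbf x'}=\emptyset$ when $d_H(\mathbf x,\mathbf x')>\gamma n$. The codewords whose sets contain a given point therefore lie in one Hamming ball of radius $\gamma n$. We may thus take

$$N=2^{n(H(\gamma)+\gamma\log q)}.$$

*The first pirate is almost nearest:* At most $\beta(\mathcal C_n)M^t$ ordered tuples of distinct codewords form a coalition that is not exposed. Hence $\mathbf X_1,\dots,\mathbf X_t$ are distinct and form an exposed coalition, except with probability at most

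$$\frac{t^2}{|\mathcal B|}+\beta(\mathcal C_n)\Big(\frac M{|\mathcal B|}\Big)^t.\tag{6}$$

By Lemma 2(a), this tends to zero.

Outside this exceptional event, some $\mathbf X_j$ is a nearest codeword to $\mathbf S/t$. Expanding the squared distances and using Lemma 2(b), we get

$$\langle\mathbf S,\mathbf x'\rangle\le\langle\mathbf S,\mathbf X_j\rangle+\tfrac t2\eta n\qquad\text{for all }\mathbf x'\in\mathcal B .$$

Put $e_{il}=\langle\mathbf X_i,\mathbf X_l\rangle-\|\mathbf m\|^2$, where $\mathbf m$ is the mean of $\mathcal B$. If $j\ne1$, then

$$\langle\mathbf S,\mathbf X_j-\mathbf X_1\rangle=\|\mathbf X_j\|^2-\|\mathbf X_1\|^2+\sum_{i\ne1,j}(e_{ij}-e_{i1})\le\eta n+\sum_{i<l}|e_{il}| .$$

Whether or not $j=1$, it follows that

$$\langle\mathbf S,\mathbf x'-\mathbf X_1\rangle\le T:=t\eta n+\sum_{i<l}|e_{il}|\qquad\text{for all }\mathbf x'\in\mathcal B .$$

Lemma 2(c) gives $\mathbb ET\le t\eta n+t(t-1)n\sqrt\eta\le t^2n\sqrt\eta$. By Markov's inequality, (5) and (6), the event

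$$\langle\mathbf S,\mathbf x'-\mathbf X_1\rangle\le rn\qquad\text{for all }\mathbf x'\in\mathcal B\tag{7}$$

fails with probability $\delta<(4t)^{-k}$ for all large $n$.

*The extra weight creates a margin:* Suppose that (7) holds, and let $\mathbf x'\in\mathcal B$ satisfy $d_H(\mathbf X_1,\mathbf x')>\gamma n$. By Lemma 2(b) and (5),

$$\langle\mathbf X_1,\mathbf X_1-\mathbf x'\rangle=\frac{\|\mathbf X_1-\mathbf x'\|^2+\|\mathbf X_1\|^2-\|\mathbf x'\|^2}{2}\ge\frac{\gamma d^2n}4 .$$

Since $\mathbf Z=\mathbf S+\epsilon\mathbf X_1$, every $\mathbf w\in Q$ satisfies

$$\langle\mathbf Z+\mathbf w,\mathbf X_1-\mathbf x'\rangle\ge-rn+\frac{\epsilon\gamma d^2n}4-2rn=rn>0 .$$

Thus (7) implies $\mathbf Z+Q\subset D_{\mathbf X_1}$.

*Converse:* Lemma 1 now applies for all large $n$. Together with Lemma 2(a), it gives

$$\limsup_n\frac1n\log M\le H(\gamma)+\gamma\log q+\log\frac{t+\epsilon}{t-1}+\frac1k\log\frac tr .$$

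The number $r$ does not depend on $k$. Let $k\to\infty$, and then let $\epsilon,\gamma\to0$. This proves the first assertion, and the second follows from (1). ∎

Intuitively, suppose that a convex set $K$ holds the typical sums of $t-1$ codewords. Then $\frac t{t-1}K$ holds the typical sums of $t$ codewords. A successful decoder cuts this larger set into $M$ convex pieces, and most pieces can be translated so that they again hold the typical sums of $t-1$ codewords. If $M$ were exponentially larger than $(\frac t{t-1})^n$, repeating this operation would leave too little volume.

The finiteness of the alphabet supplies the margin that keeps the volume from vanishing, and it cannot be dropped. Split $\mathbb R^n$, for even $n$, into $n/2$ orthogonal planes, and place the same arbitrarily large number of codewords on the unit circle of each. With probability at least $1-t^2/n$, the pirates lie in different planes. In that case they are exactly the nearest codewords to $\mathbf y$. With unrestricted real letters, the rate is therefore unbounded.

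## IV. Two Pirates

For $t=2$, Theorem 2 allows one bit per symbol, whereas $R_2=1/2$. The bound on exposed coalitions is attained by the full cube $\{-1,+1\}^n$, in which both pirates are always nearest codewords. The cube is useless for tracing, because exponentially many innocent users typically tie with the pirates. We now show that a larger alphabet removes these ties at an arbitrarily small cost in rate.

A set is *acute* if $\langle\mathbf a-\mathbf b,\mathbf a-\mathbf c\rangle>0$ for all distinct points $\mathbf a,\mathbf b,\mathbf c$ in it. Gerencsér and Harangi [12] proved that $\mathbb R^m$ contains an acute set of $2^{m-1}+1$ points for every $m\ge2$.

**Theorem 3.** *For every $m\ge3$ there is a finite alphabet over which all rates below $1-2/m$ are MD-achievable against two pirates, with any rule for breaking ties. Consequently,*

$$\sup_{\mathcal A\ \mathrm{finite}}C_{\mathcal A}(2)=1 .$$

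*Proof.* We concatenate an acute set with a random outer code. The outer code acts as a randomized frameproof code in the sense of [13].

**Encoder:** Let $\Lambda\subset\mathbb R^m$ be an acute set of $2^{m-1}$ points, and let $\mathcal A$ be the set of all their coordinates. Put $\ell=\lfloor n/m\rfloor$. For $0<R<1-2/m$, choose a uniformly random subset of $\Lambda^\ell$ of size $M=\lfloor2^{nR}\rfloor$. Fill the remaining $n-m\ell$ positions with a fixed letter.

**Decoder:** Any MD decoder is used.

*Achievability:* Let $\mathbf x^{(b)}$ denote the $b$th block of a codeword $\mathbf x$. The pirates $\mathbf x_1,\mathbf x_2$ are equally far from $\mathbf y$, and

$$\|\mathbf y-\mathbf x\|^2-\|\mathbf y-\mathbf x_1\|^2=\sum_{b=1}^{\ell}\big\langle\mathbf x^{(b)}-\mathbf x_1^{(b)},\ \mathbf x^{(b)}-\mathbf x_2^{(b)}\big\rangle .$$

The $b$th term is zero if $\mathbf x^{(b)}\in\{\mathbf x_1^{(b)},\mathbf x_2^{(b)}\}$. Otherwise it is positive: it is a nonzero squared norm if the pirates' blocks agree, and acuteness applies if they differ.

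An innocent user can therefore be accused only if each of its blocks equals the corresponding block of a pirate. At most $2^\ell$ words have this property. The union bound gives

$$\mathbb EP_m\le\frac{M\,2^\ell}{2^{(m-1)\ell}-2},$$

which tends to zero. Letting $m\to\infty$ and applying Theorem 2 gives the value of the supremum. ∎

The factor $2$ between Theorems 1 and 2 is thus a real gain from code and alphabet design when $t=2$.

## V. Joint and List Decoding

We now compare MD decoding with more expensive tracing methods. Let $h_s$ be the entropy of the sum of $s$ independent uniform letters of $\mathcal A$. A *joint decoder* searches for a coalition whose average is $\mathbf y$. Its rate $h_t/t$ is the classical symmetric rate of the adder channel with uniform inputs [9]. We include the short argument for a common codebook.

**Corollary 1.** *Joint decoding achieves every rate below $h_t/t$. For the binary alphabet, $C_{\mathcal A}(t)<h_t/t$ for all $t\ge3$, and*

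$$\frac{h_t/t}{C_{\mathcal A}(t)}\ge\Big(\frac12-o(1)\Big)\ln t\qquad\text{as }t\to\infty .$$

*For each fixed $t\ge2$, this ratio tends to infinity with the alphabet size $q$.*

*Proof.* The increment $h_s-h_{s-1}$ is the mutual information between a sum of $s$ letters and its first term. By data processing, it is nonincreasing in $s$. Since $h_0=0$, it follows that $h_s/s\ge h_t/t$ for $1\le s\le t$.

Let $0<R<h_t/t$, and draw $M=\lfloor2^{nR}\rfloor$ independent uniform words. Fix $\epsilon>0$ with $sR<h_s-\epsilon$ for $1\le s\le t$. With probability tending to one, the sum of any $s$ pirates takes a value of probability at most $2^{-n(h_s-\epsilon)}$. Any other coalition with the same average replaces some $s\ge1$ pirates by $s$ innocent users with the same sum. Such a coalition exists with probability at most

$$o(1)+\sum_{s=1}^t\binom tsM^s\,2^{-n(h_s-\epsilon)}=o(1).$$

Since $R<h_1=\log q$, a vanishing expected fraction of the words are repeated. Discarding them proves the first assertion.

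For the binary alphabet, $h_t$ is nondecreasing and $t\log\frac t{t-1}$ is decreasing. Hence, for $t\ge3$,

$$h_t\ge h_3>1.81>3\log\tfrac32\ge t\log\tfrac t{t-1}.$$

Moreover, $h_t=\frac12\log t+O(1)$ and $t\log\frac t{t-1}\to\log e$. For a general alphabet, $h_t\ge\log q$. The remaining assertions follow from Theorem 2. ∎

Table I collects the rates for the binary alphabet.

**Table I.** Binary rates under the averaging attack, in bits per symbol.

| | $t=2$ | $t=3$ | $t=4$ | large $t$ |
|---|---|---|---|---|
| Erasure decoder, achievable in [1] | 0.500 | 0.250 | 0.125 | $2^{-(t-1)}$ |
| MD decoder, linear codes (Theorem 1) | 0.500 | 0.283 | 0.204 | $\ge0.72/t$ |
| MD decoder, upper bound (Theorem 2) | 1.000 | 0.585 | 0.415 | $\approx1.44/t$ |
| Joint decoder, achievable | 0.750 | 0.604 | 0.508 | $\approx(\log t)/(2t)$ |

A natural compromise is to keep the $L$ codewords nearest to $\mathbf y$ and examine only these more closely. The converse limits this approach as well.

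**Corollary 2.** *Fix $t\ge2$ and a finite alphabet. Consider codes of length $n$ and size $M_n$. If a list of the $L_n$ nearest codewords to $\mathbf y$ contains a pirate for a fraction $1-o(1)$ of the coalitions, then*

$$\limsup_n\frac1n\log\frac{M_n}{L_n}\le\log\frac t{t-1}.$$

*Proof.* Put $M'=\lfloor M_n/(nL_n)\rfloor$. It suffices to consider the lengths for which $M'\ge t$. Choose a uniformly random subcode of size $M'$, and a uniformly random coalition in it. This coalition is uniform in the original code. With probability $1-o(1)$, therefore, fewer than $L_n$ original codewords are strictly closer to $\mathbf y$ than the closest pirate.

Given the coalition, each of these codewords belongs to the subcode with probability

$$\frac{M'-t}{M_n-t}\le\frac1{nL_n}.$$

Some subcode thus has $\beta\le o(1)+1/n$. Applying Theorem 2 to these subcodes proves the claim. ∎

Lists of subexponential size are therefore subject to the same rate bound. For binary codes operating near the joint decoding rate, the list must contain $M^{1-O(1/\log t)}$ of the $M$ users.

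## VI. Conclusion

For a fixed coalition size and any fixed finite alphabet, the capacity of Euclidean MD decoding under the averaging attack satisfies

$$\frac1{2t\ln2}\le C_{\mathcal A}(t)\le\log\frac t{t-1}.$$

For large $t$, no choice of codebook or finite alphabet improves on random binary linear codes by more than a factor $2+o(1)$. In particular, none recovers the logarithmic gain of joint decoding. For two pirates, the upper bound is the exact supremum over finite alphabets. The exact supremum for $t\ge3$, and the exact capacity for a given alphabet, are not determined here.

## Appendix: Proof of Lemma 2

The argument is a density increment, in the spirit of the conditioning used to remove correlations in [14].

Divide $[0,n]$ into $1/\eta$ intervals of length $\eta n$. One of them contains the squared norms of a subset $\mathcal C'\subset\mathcal C$ with $|\mathcal C'|\ge\eta|\mathcal C|$. Among the nonempty subsets of $\mathcal C'$, choose $\mathcal B$ to maximize

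$$F(\mathcal B)=\frac{\|\mathbf m_{\mathcal B}\|^2}n+\eta\ln|\mathcal B|,$$

where $\mathbf m_{\mathcal B}$ is the mean of $\mathcal B$. Property (b) holds by the choice of $\mathcal C'$. The first term of $F$ lies in $[0,1]$, so $F(\mathcal B)\ge F(\mathcal C')$ gives $|\mathcal B|\ge e^{-1/\eta}|\mathcal C'|$. This proves (a).

Write $\mathbf m=\mathbf m_{\mathcal B}$. We claim that, for every $\mathbf z\in\mathbb R^n$,

$$\mathbb E|\langle\mathbf X-\mathbf m,\mathbf z\rangle|\le\|\mathbf z\|\sqrt{\eta n}.\tag{8}$$

Split $\mathcal B$ into the part $\mathcal B_1$ where $\langle\mathbf x-\mathbf m,\mathbf z\rangle>0$ and the remainder $\mathcal B_2$. This inner product has mean zero. If either part is empty, it therefore vanishes identically, and (8) holds.

Otherwise, let $p_i=|\mathcal B_i|/|\mathcal B|$, and let $\mathbf m_i$ be the mean of $\mathcal B_i$. Since $F(\mathcal B_i)\le F(\mathcal B)$,

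$$\sum_{i=1}^2p_i\|\mathbf m_i-\mathbf m\|^2=\sum_{i=1}^2p_i\big(\|\mathbf m_i\|^2-\|\mathbf m\|^2\big)\le\eta n\sum_{i=1}^2p_i\ln\frac1{p_i}\le\eta n .$$

The left side of (8) equals $\sum_ip_i|\langle\mathbf m_i-\mathbf m,\mathbf z\rangle|$, so the Cauchy–Schwarz inequality proves (8).

Finally,

$$\langle\mathbf X,\mathbf X'\rangle-\|\mathbf m\|^2=\langle\mathbf X-\mathbf m,\mathbf X'\rangle+\langle\mathbf X'-\mathbf m,\mathbf m\rangle .$$

Apply (8) to the first term conditionally on $\mathbf X'$, and to the second term with $\mathbf z=\mathbf m$. Both $\mathbf X'$ and $\mathbf m$ have norm at most $\sqrt n$, which gives (c). ∎
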